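# One-Sided Convex De-anonymization of Dense Networks with Communities: Where the Relaxation Stops Being Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

To de-anonymize a network whose communities are labelled on one side only, Fu, Fu, Hu, Xu and Wang proposed a convex relaxation that penalizes violations of the matrix inequality $XA\ge BX$. They left it without a guarantee. We determine, up to constant factors, how much noise it tolerates over doubly stochastic matrices. The published network is a dense stochastic block model with $n$ nodes and $\kappa\le n/\log^4n$ communities of comparable size. The auxiliary network is a copy that loses each edge with probability $\delta$.

If $X$ must respect the communities, the threshold for exactness has order $\sqrt{\kappa\log(2\kappa)/n}$. Without this constraint it has order $n^{-1/2}$, provided that $\kappa$ is bounded or all affinities are equal. Below the threshold, the correct mapping is the only minimizer. Above it, we construct a strictly feasible point, which exists even for independent networks. Every admissible mapping is then, up to $o(n)$ nodes, the nearest permutation to some minimizer.

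## 1. Introduction

An anonymized social network can be re-identified by aligning it with an auxiliary network whose users are known. Fu et al. [1] studied this task in the stochastic block model. They distinguished the *bilateral* case, where community labels are available in both networks, from the *unilateral* case, where only the published network is labelled.

Their unilateral cost function charges only for auxiliary edges that are missing from the published network. Its relaxation therefore penalizes only the negative entries of $XA-BX$, where $A,B$ are the adjacency matrices and $X$ is a fractional mapping. Section 6.3.3 of [1] reports that this asymmetry prevented an optimality proof.

The asymmetry also makes lower bounds harder. When the auxiliary network is a subgraph of the published one, the correct mapping has cost zero, so a competitor must satisfy all $n^2$ inequalities. The obvious candidate averages over each community. It violates the inequalities at nodes of extreme degree until the noise has order $\sqrt{\kappa\log n/n}$. This raises the question: **how much noise does the one-sided relaxation tolerate, and how much do community labels add?**

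We answer it for dense block models with $\kappa\le n/\log^4 n$ communities of comparable size, and for doubly stochastic $X$. Let $\delta$ be the probability that an edge is lost, and put
$$\delta_*=\sqrt{\kappa\log(2\kappa)/n}.$$

**Analytical aspect.** Let $\delta=\lambda\delta_*$ with $\lambda$ at least a large constant. With probability $1-(2\kappa)^{-\Omega(\lambda^2)}-o(1)$, we construct a community-preserving $X$ with $XA>BX$ that is far from every permutation matrix (Theorem 4.1). The construction uses no correlation between the networks.

**Algorithmic aspect.** If $\delta\le c\delta_*$, then with high probability the correct mapping is the only community-preserving minimizer (Theorem 5.1). The construction is thus optimal up to a constant factor. The deletions may be adversarial, subject to a budget for each node and community.

**Community information.** Without the community constraint, the threshold has order $n^{-1/2}$ when $\kappa$ is bounded or the affinities are equal (Section 6). In the latter case, labels on the second network raise the threshold by a factor of order $\sqrt{\kappa\log(2\kappa)}$.

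Section 2 reviews earlier work and Section 3 fixes the model. Sections 4–6 contain the three results, and Section 7 concludes. Three lemmas are proved in the appendices.

## 2. Related Works

The de-anonymization problem and its sampling model come from [2,3]. Recovery in block models is studied in [4,5], and community labels are used algorithmically in [6,7]. Other polynomial-time methods handle constant noise [7,8]. Our lower bound therefore concerns the relaxation and is not a privacy guarantee.

Without noise, the doubly stochastic solutions of $XA=AX$ are the fractional automorphisms [9]. Together with [10], that theory shows that a dense Erdős–Rényi graph typically has only the trivial one.

With noise, attention has centred on the two-sided objective $\|XA-BX\|_F^2$. Aflalo, Bronstein and Kimmel [11] gave a perturbative guarantee, which [1] adapts to the bilateral case. Lyzinski et al. [12] showed that the correct mapping is typically not a minimizer. For Gaussian matrices, [13,14] locate the point where the minimizer leaves the vicinity of the truth, at noise variance $n^{-1+o(1)}$. Rounding a regularized version succeeds at much larger noise [15]. When $B\le A$, the one-sided program has the same minimizers as the $\ell_1$ program of Almohamad and Duffuaa [16]. We know of no earlier threshold for the one-sided program.

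Several of our ideas are borrowed. Deriving uniformly bounded corrections from an uncertainty principle follows Kashin [17] and Lyubarskii and Vershynin [18]. Identity (1) below is a two-term Christoffel–Darboux cancellation. In Section 5, trading weaker correlation for many more features is inspired by Ding and Li [19]. The union bound over colourings there is in the spirit of Backhausz and Szegedy [20].

## 3. Models and Definitions

### 3.1 Network Models

Fix $\Lambda\ge2$. The node set $V=[n]$ is divided into communities $V_1,\dots,V_\kappa$, and $\sigma(u)$ is the community of $u$. Put $m=n/\kappa$. **Throughout the paper** we assume
$$m\ge\log^4n,\qquad m/\Lambda\le|V_a|\le\Lambda m,\qquad 1/\Lambda\le p_{ab}=p_{ba}\le1-1/\Lambda .$$

The published network $G_1$ contains each pair $uv$ independently with probability $p_{\sigma(u)\sigma(v)}$. The auxiliary network $G_2$ is a block model with affinities $(1-\delta)p_{ab}$. Their adjacency matrices are $A$ and $B$. We label the nodes so that the correct mapping is the identity $I$.

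In the *nested model*, $G_2$ arises by deleting each edge of $G_1$ independently with probability $\delta$. This is the case $s_1=1$, $s_2=1-\delta$ of [1]. Section 4 allows any joint law of the two networks.

### 3.2 The One-Sided Relaxation

**Definition 3.1.** Given positive weights $w_{ij}$, the program UNI-RELAX minimizes
$$F(X)=\sum_{i,j}w_{ij}\max\{(BX-XA)_{ij},0\}^2$$
over doubly stochastic matrices. The program BI-RELAX also requires $X$ to be *community-preserving*: $X_{ij}=0$ whenever $\sigma(i)\ne\sigma(j)$. A program is *exact* if $I$ is its unique minimizer.

The objective is that of [1, Section 6.3.3]. BI-RELAX is its label-constrained version and differs from the two-sided bilateral program of [1].

| Notation | Meaning |
|---|---|
| $\mathbf 1_b$, $D_b$ | Indicator vector of $V_b$, and the corresponding diagonal matrix |
| $J$ | The matrix that averages over each community |
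| $P$ | The matrix $(p_{\sigma(u)\sigma(v)})$, so that $\mathbb EA=P-\operatorname{diag}P$ |
| $Z$, $Z'$ | $(A-\mathbb EA)/\sqrt n$ and $(B-\mathbb EB)/\sqrt n$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_*$ | Euclidean or operator norm, and nuclear norm |
| $\Vert\cdot\Vert_1$, $\Vert\cdot\Vert_\infty$ | Sum and maximum of the absolute entries |
| $\bar g$, $\Vert g\Vert_{\rm av}$ | $n^{-1}\sum_ug(u)$ and $\Vert g\Vert/\sqrt n$ |

Inequalities between vectors or matrices are entrywise. Constants $c,C>0$ depend only on $\Lambda$ unless stated otherwise, and "a.a.s." means with probability $1-o(1)$.

**Remark.** Two features of our setting are needed for exactness.

(i) *Nesting.* A.a.s. $JA>0$. The derivative of $F$ at $I$ in the direction $J-I$ is
$$2\sum_{B_{ij}>A_{ij}}w_{ij}\big((BJ-JA)_{ij}-1\big),$$
which is then negative unless $B\le A$.

(ii) *Nonnegativity.* Appendix E of [1] displays only the row and column sum constraints. Suppose that $B\le A$ and at least $n$ edges are deleted. Matrices $E$ with zero row and column sums form a space of dimension $(n-1)^2$. Requiring $EA-BE$ to vanish wherever $A=B$ imposes at most $n^2-2n$ conditions. So some $E\ne0$ satisfies them, and $F(I+tE)=0$ for small $t$. We therefore keep the constraint $X\ge0$.

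### 3.3 Probabilistic Tools

We use Hoeffding's inequality, including its maximal and martingale forms, and the standard bound $\|Z\|,\|Z'\|\le C$ a.a.s. We also use the de Moivre–Laplace theorem: for $p$ bounded away from $0$ and $1$, the point probabilities of $\mathrm{Bin}(N,p)$ are asymptotic to their Gaussian values within $o(N^{1/6})$ standard deviations of the mean.

**Lemma 3.1** ([21]; see also [22]). *Let $\xi_1,\dots,\xi_n$ be functions of independent variables, each variable affecting at most four of them. If $\mathbb Ee^{\xi_u}\le e^\beta$ for all $u$, then for $t>0$,*
$$\Pr\Big\{\sum_u\xi_u\ge(\beta+4t)n\Big\}\le e^{-tn}.$$

*Proof.* Finner's inequality gives $\mathbb E\prod_ue^{\xi_u/4}\le\prod_u(\mathbb Ee^{\xi_u})^{1/4}$. Apply Markov's inequality. ∎

## 4. Analytical Aspect: A Spurious Fractional Mapping

**Theorem 4.1.** *There are constants $\lambda_0,c,C$ with the following property. Let $\delta=\lambda\delta_*\le1$ with $\lambda\ge\lambda_0$, and let $G_1,G_2$ have any joint law. With probability at least $1-(2\kappa)^{-c\lambda^2}-o(1)$, there is a community-preserving doubly stochastic matrix $X$ such that*
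$$XA-BX\ge m^{-1/2}\quad\text{and}\quad\|X\|_*\le C\kappa .$$

*Proof.* We send nodes with extreme degrees to the much larger set of nodes with slightly less extreme degrees. A second term cancels the large fluctuations that this creates.

**1. Parameters.** Choose a large constant $C_1$, and then a much larger $\lambda_0$. Put $\mu=\lfloor\delta\sqrt m/C_1\rfloor$, so that $\mu^2\ge(\lambda/2C_1)^2\log(2\kappa)$.

Each entry of $JA-BJ$ has mean at least $\delta/(2\Lambda)$. A.a.s. all entries are within $C\sqrt{\log n/m}$ of their means. Hence $X=J$ works if $\mu\ge\sqrt{\log n}$. From now on $\mu<\sqrt{\log n}$, which forces $\kappa\le\sqrt n$.

Let $\theta_{ab}=|V_b|p_{ab}(1-p_{ab})/n$, which has order $1/\kappa$. The *profile* $z(u)\in\mathbb R^\kappa$ and the weight $\omega(u)$ of a node $u\in V_a$ are
$$z_b(u)=\theta_{ab}^{-1/2}(Z\mathbf 1_b)(u),\qquad \omega(u)=\frac1{1+\|z(u)\|_\infty}.$$
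For $g$ supported on $V_a$, put $U_bg=ZD_bZg-\theta_{ab}g$. Define $z',\omega',U'_b$ from $Z'$, using the same $\theta_{ab}$.

**2. A nearly commuting gadget.** For $f,g$ supported on $V_a$, let
$$\mathcal G(f,g)=fg^T+\sum_b\theta_{ab}^{-1}(D_bZ'f)(D_bZg)^T .$$
This matrix is community-preserving. In $\mathcal GZ-Z'\mathcal G$ the terms $f(Zg)^T$ and $(Z'f)g^T$ cancel, leaving
$$\mathcal GZ-Z'\mathcal G=\sum_b\theta_{ab}^{-1}\big[(D_bZ'f)(U_bg)^T-(U'_bf)(D_bZg)^T\big].\tag{1}$$
Its vector of row means, $R(f,g)=n^{-1}\mathcal G(f,g)\mathbf 1$, satisfies
$$\begin{aligned}R(f,g)&=\bar g\,f+\sum_b\theta_{ab}^{-1/2}\,\overline{z_bg}\,D_bZ'f,\\ Z'D_bR(f,g)&=1_{\{a=b\}}\,\bar g\,Z'f+\overline{z_bg}\,\big(\theta_{ab}^{1/2}f+\theta_{ab}^{-1/2}U'_bf\big).\end{aligned}\tag{2}$$

**3. Sources and targets.** For integers $|j|>2\mu$, let
$$\chi_j(y)=\max\{1-|y-j|,0\},\qquad\tilde\chi_j(y)=\chi_j(y+\mu\operatorname{sign}j).$$
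Put $\chi_0=\tilde\chi_0=1-\sum_{|j|>2\mu}\chi_j$. A *cell* is a vector $t\in\mathbb Z^\kappa$ whose nonzero coordinates exceed $2\mu$ in absolute value. Its *source* and *target* functions are
$$\phi_t(z)=\prod_b\chi_{t_b}(z_b),\qquad\tilde\phi_t(z)=\prod_b\tilde\chi_{t_b}(z_b).$$
The source functions sum to one. Both functions vanish unless $\|z-t\|_\infty\le2\mu+1$.

For a cell $t\ne0$, put $|t|=\sum_b|t_b|$ and
$$\gamma_t=e^{\mu|t|},\qquad\rho_t=\prod_{t_b\ne0}e^{-t_b^2/2},\qquad\tilde\rho_t=\prod_{t_b\ne0}e^{-(|t_b|-\mu)^2/2}.$$
We often write $\gamma$ for $\gamma_t$. Since each nonzero $|t_b|$ exceeds $2\mu$,
$$\rho_t\le\gamma^{-1},\qquad\rho_t/\tilde\rho_t\le\gamma^{-3/4}.\tag{3}$$

Write $x\lesssim y$ for $x\le(2\kappa)^Ce^{C|t|}y$. By the choice of $\lambda_0$, every such factor below is at most $\gamma^{0.001}$. For each fixed $\beta>0$ that we use, this choice also gives
$$\sum_{t\ne0}\gamma_t^{-\beta}\le(1+4e^{-2\beta\mu^2})^\kappa-1\le\kappa^{-3}e^{-\beta\mu^2}.\tag{4}$$

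Call a cell $t\neq0$ *active* if $\|t\|_\infty\le\log n$ and $n\rho_t\ge\gamma^{-0.01}$. The following lemma is proved in **Appendix A**.

**Lemma 4.1.** *With probability at least $1-e^{-c\mu^2}-o(1)$, the following statements hold for $G_1$, and their primed versions hold for $G_2$.*

*(a) The set $S_0=\{u:\|z(u)\|_\infty>\mu\}$ has at most $ne^{-c\mu^2}$ nodes. Also $\phi_t(z(u))=0$ for every $u$ and every inactive $t\ne0$.*

*(b) Let $a\in[\kappa]$, let $t$ be active, and let $(\psi,\rho)$ be $(\phi_t,\rho_t)$ or $(\tilde\phi_t,\tilde\rho_t)$. The vector $g^0(u)=\mathbf 1_a(u)\psi(z(u))$ has at most $\gamma^{0.01}\rho n$ nonzero entries. There is a vector $g$ supported on $V_a$ such that, for all $b$,*
$$|g-g^0|\le\gamma^{-1}\rho_t\,\omega,\qquad|Zg|,\ |U_bg|\le\gamma^{0.03}\sqrt\rho\;\omega .$$

*(c) In the target case, $\bar g\ge\gamma^{-0.01}\tilde\rho_t$.*

For each $a$ and active $t$, let $g$ be the source vector in $G_1$, and let $\hat g$ be the target vector divided by its mean. Let $f,\hat f$ be their counterparts in $G_2$.

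On the supports of the uncorrected vectors, $1/\omega\le|t|+2$. Also $|z_b|\omega\le1$ everywhere. The lemma therefore gives
$$\begin{gathered}|g|\lesssim\omega,\qquad|\hat g|\lesssim\gamma^{0.01}\tilde\rho_t^{-1}\omega,\qquad|Z\hat g|,\ |U_b\hat g|\le\gamma^{0.04}\tilde\rho_t^{-1/2}\omega,\\ |\bar g|,\ |\overline{z_bg}|\lesssim\gamma^{0.01}\rho_t,\qquad|\overline{z_b\hat g}-t_b|\le3\mu .\end{gathered}\tag{5}$$
For the last bound, note that $\hat g$ has mean one and is within $\gamma^{-1}\omega$ of a nonnegative vector supported where $|z_b-t_b|\le2\mu+1$. The same bounds hold for $f,\hat f$.

**4. Assembly.** Put $\lambda_t=1-1/\|t\|_\infty$. Summing over communities and active cells, define
$$K=\sum_{a,t}\lambda_t\big[\mathcal G(f,\hat g)+\mathcal G(\hat f,g)\big],\qquad\varsigma=\sum_{a,t}\gamma_t^{-1/4}\le\kappa^{-2}e^{-\mu^2/4}.$$

Consider any product on the right of (1), or any summand in the second term of $\mathcal G$. It pairs a source with a normalized target, so its absolute value is
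$$\lesssim\gamma^{0.07}(\rho_t/\tilde\rho_t)^{1/2}\,\omega'\omega^T\le\gamma^{-0.3}\omega'\omega^T.$$
The first terms, $f\hat g^T$ and $\hat fg^T$, are within $\gamma^{-1}\omega'\omega^T$ of nonnegative matrices. Hence
$$\|KZ-Z'K\|_\infty\le C\varsigma,\qquad K\ge-C\varsigma\,\omega'\omega^T.\tag{6}$$

Let $\alpha=\mathbf 1-K\mathbf 1/n$ and $\beta=\mathbf 1-K^T\mathbf 1/n$ be the unused row and column masses. By (3) and (5), both expressions in (2) are $O(\gamma^{-1/4}\omega')$ for the pair $(\hat f,g)$. For the pair $(f,\hat g)$ they equal $f^0$ and $\theta_{ab}^{1/2}\,\overline{z_b\hat g}\,f^0$ respectively, up to the same error. Thus, for $u\in V_a$,
$$\alpha(u)=1-\sum_t\lambda_t\phi_t(z'(u))+O(\varsigma\omega'(u)),\tag{7}$$
$$(Z'D_b\alpha)(u)=\theta_{ab}^{1/2}\Big[z'_b(u)-\sum_t\lambda_t\phi_t(z'(u))\,\overline{z_b\hat g}\Big]+O(\varsigma).\tag{8}$$

Whenever $\phi_t(z'(u))>0$, we have $\lambda_t\le1-\omega'(u)$. So (7) gives $\omega'/2\le\alpha\le2$, and $\alpha\ge1/2$ outside $S'_0$.

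For the same cells, $|z'_b(u)-\lambda_t\overline{z_b\hat g}|\le7\mu$. If $\phi_0(z'(u))>0$, then $|z'_b(u)|\le3\mu$. The source functions sum to one, so the bracket in (8) is at most $7\mu$ in absolute value. The same reasoning applies to $\beta$. In particular,
$$\|Z'D_b\alpha\|_\infty,\ \|ZD_b\beta\|_\infty\le C\mu/\sqrt\kappa.\tag{9}$$

Since $K$ is community-preserving, $D_a\alpha$ and $D_a\beta$ have the same mean $\nu_a$. By Lemma 4.1(a), $c/\kappa\le\nu_a\le2$. Define
$$X=\frac1n\Big(K+\sum_a\nu_a^{-1}(D_a\alpha)(D_a\beta)^T\Big).$$

**5. Verification.** The rows and columns of $X$ sum to one. By (6), $nX\ge(1/8-C\varsigma)\omega'\omega^T\ge0$ on the diagonal blocks, and $X$ vanishes elsewhere.

Activity gives $n\tilde\rho_t\ge\gamma^{0.74}$. With (5), this yields $\|X\|_\infty\le C\varsigma+C\kappa/n\le1/2$.

Lemma 4.1 gives $\|f\|_{\rm av}\|\hat g\|_{\rm av}\le\gamma^{-1/4}$, and likewise for $(\hat f,g)$. With the entrywise bounds above, this shows $\|K/n\|_*\le C\varsigma$. Each of the other $\kappa$ rank-one terms of $X$ has nuclear norm $O(1)$. Hence $\|X\|_*\le C\kappa$.

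By (6) and (9), $\sqrt n\,\|XZ-Z'X\|_\infty\le C_2\mu/\sqrt m$, where $C_2$ does not depend on $C_1$. Finally, $XP=PX=P$, and $X$ commutes with $\operatorname{diag}P$. Therefore
$$(XA-BX)_{uv}=\delta P_{uv}(1-X_{uv})+\sqrt n\,(XZ-Z'X)_{uv}\ge\Big(\frac{C_1}{2\Lambda}-C_2\Big)\frac\mu{\sqrt m}.$$
Taking $C_1\ge2\Lambda(C_2+1)$ completes the proof. ∎

**Corollary 4.1.** *On the event of Theorem 4.1, for large $n$, both programs have value zero and neither is exact. For every permutation matrix $\Pi$ admissible for the program, some minimizer has the property that each nearest permutation matrix, in Frobenius norm, agrees with $\Pi$ on all but $Cn/\sqrt m=o(n)$ nodes.*

*Proof.* We have $F(X)=0$, and $X\ne I$ because $\|I\|_*=n$. Put $\epsilon=1/(2\sqrt m)$. Since $\Pi A-B\Pi\ge-1$, the matrix $X'=(1-\epsilon)X+\epsilon\Pi$ also has cost zero. A nearest permutation matrix $\Pi'$ satisfies
$$\epsilon n\le\langle X',\Pi\rangle\le\langle X',\Pi'\rangle\le C\kappa+\epsilon\langle\Pi,\Pi'\rangle .$$
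Thus $n-\langle\Pi,\Pi'\rangle\le2C\kappa\sqrt m$. ∎

**Remark.** Theorem 4.1 covers independent networks, so above the threshold the optimal value is zero whether or not the networks are related. The corollary rules out any guarantee for nearest-permutation rounding of an arbitrary minimizer. It does not rule out a special rule for choosing among minimizers.

## 5. Algorithmic Aspect: Exactness with Bilateral Information

**Theorem 5.1.** *There is a constant $\varepsilon>0$ such that $G_1$ a.a.s. has the following property. BI-RELAX is exact for every spanning subgraph $G_2$ of $G_1$ in which each node loses at most*
$$r=\varepsilon\sqrt{m\log(2\kappa)}$$
*edges to each community. In particular, it is a.a.s. exact in the nested model when $\delta\le\varepsilon\delta_*/(2\Lambda)$.*

*Proof.* The last assertion follows from the first by Chernoff's bound, since $r\gg\log n$. Because $F(I)=0$, it suffices to refute the existence of an admissible $X\ne I$ with $XA\ge BX$.

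**1. Consequences of feasibility.** Call $L=\operatorname{diag}(\ell)-W$ a *displacement* if $W\ge0$ has zero diagonal, its row sums and column sums both equal $\ell$, and $\ell\le1$. Rescale $I-X$ to a displacement $L$ with $\max_u\ell_u=1$, and put $N=A-B$.

Where $N$ vanishes, the constraint reads $BL-LA\ge0$, and rescaling preserves it. Every entry of $BL-LA$ is at least $-2$. Hence
$$BL-LA\ge-2N.\tag{10}$$
The entries of $BL-LA$ sum to zero, and $\|NL\|_1\le2\|N\|_1$. It follows that
$$\|LA-AL\|_1\le6\|N\|_1\le6\varepsilon n^{3/2}\sqrt{\kappa\log(2\kappa)}.\tag{11}$$

Take $u$ with $\ell_u=1$. For each $G_2$-neighbour $w$ of $u$, (10) gives $\ell_w\ge\sum_vW_{uv}(1-A_{vw})$. A.a.s., for all $u\ne v$, at least $n/(2\Lambda^2)$ nodes are adjacent to $u$ and not to $v$ in $G_1$. Only $\kappa r=o(n)$ edges at $u$ are deleted. Summing over $w$ gives
$$\sum_w\ell_w\ge2c_0n,\qquad c_0=1/(8\Lambda^2).\tag{12}$$

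To centre (11), let $E=L(A-P)-(A-P)L$, so that $\|E\|\le C\sqrt n$. Since $P(I-J)=(I-J)P=0$,
$$\|(I-J)E(I-J)\|_1\le4\|LA-AL\|_1.$$
The remainder $JE+(I-J)EJ$ has Frobenius norm at most $C\sqrt{\kappa n}$, and hence entrywise $\ell_1$ norm at most $Cn\sqrt{\kappa n}$. The diagonal of $P$ contributes $O(n)$. For $\varepsilon\le1$ we obtain
$$\|LZ-ZL\|_1\le Cn\sqrt{\kappa\log(2\kappa)}.\tag{13}$$

**2. Patterns.** Fix a large constant $H\ge1/c_0$. The *levels* are $h_*=\sqrt{\log n}$ and those of its iterates under $h\mapsto\frac13\log h$ that are at least $H$.

An *$h$-pattern* is a symmetric $0/1$ matrix $Q$ with unit diagonal, at most $e^h$ distinct rows, and at most $nh^{-16}$ ones in each row. We say that $W$ is *captured at level $h$* if $\langle W,Q\rangle\ge n/h$ for some $h$-pattern $Q$.

The next two lemmas hold a.a.s., simultaneously for all displacements and levels. They are proved in **Appendices B and C**.

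**Lemma 5.1.** *Let $h<h_*$ be a level. Suppose that a matrix $Y$ has at most $e^h$ distinct columns, its rows satisfy $\|Y_u\|_{\rm av}\le1$, and $\langle Y,WZ\rangle\ge nh^{3/2}$. Then $W$ is captured at level $e^{3h}$.*

**Lemma 5.2.** *If $W$ is captured at a level $h$, then $\|LZ-ZL\|_1>nh^4$.*

**3. Many communities.** Let $\kappa\ge\kappa_0$, where $\kappa_0$ is a large constant, and put $\zeta_b=\sqrt\kappa\,Z\mathbf 1_b$. Since $X$ preserves communities, $L$ annihilates vectors that are constant on each community. Multiplying (10) by $\mathbf 1_b$ gives $L\zeta_b\le2r/\sqrt m$. Define
$$I_u=\{b\ne\sigma(u):\ \zeta_b(u)\ge(2r/\sqrt m+1)/c_0\}.$$
Then
$$\sum_vW_{uv}\zeta_b(v)\ge1\qquad\text{whenever }\ell_u\ge c_0\text{ and }b\in I_u.\tag{14}$$

For fixed $u$, the events $b\in I_u$ with $b\neq\sigma(u)$ are independent. By de Moivre–Laplace, each has probability at least $c(2\kappa)^{-C\varepsilon^2}$. This is at least $\kappa^{-0.01}$ for all small $\varepsilon$, with $\kappa_0$ independent of $\varepsilon$.

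*Suppose first that $\kappa\ge\log^2n$.* A.a.s. $|I_u|\ge\kappa^{0.9}$ for every $u$. If $v\ne u$ lies in the same community, the values $\zeta_b(v)$ with $b\ne\sigma(u)$ are independent of $I_u$. Hoeffding's inequality shows that a.a.s. $\sum_{b\in I_u}\zeta_b(v)<|I_u|$ for all such pairs. This contradicts (14) at a node with $\ell_u=1$.

*Suppose next that $\kappa_0\le\kappa<\log^2n$.* Write the smallest level that is at least $\kappa^{1/4}$ as $e^{3h}$. Then $h$ is also a level, and $\frac1{12}\log\kappa\le h<\kappa^{1/4}$. Put $k=\min\{\kappa,\lfloor e^h\rfloor-1\}$.

By Chernoff's bound and Lemma 3.1, a.a.s. all but $c_0n/2$ nodes satisfy $|I_u\cap[k]|\ge k\kappa^{-0.01}/4$. By (12), at least $c_0n$ nodes have $\ell_u\ge c_0$. Set
$$Y_{uw}=\sqrt{\kappa/(\Lambda k)}\;1\{\ell_u\ge c_0,\ \sigma(w)\in I_u\cap[k]\}.$$
This matrix has at most $k+1$ distinct columns, and $\|Y_u\|_{\rm av}\le1$. By (14),
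$$\langle Y,WZ\rangle\ge cn\sqrt k\,\kappa^{-0.01}\ge cn\min\{\kappa^{0.49},e^{0.38h}\}\ge nh^{3/2}.$$
Lemmas 5.1 and 5.2 now give $\|LZ-ZL\|_1>ne^{12h}\ge n\kappa$. This contradicts (13).

**4. Boundedly many communities.** Let $\kappa\le\kappa_0$. Take the smallest level $h$ for which the right side of (13) is at most $nh^4$. This level is bounded in terms of $\kappa_0$ and $\Lambda$. Put $\vartheta=h^{-16}/4$.

Rank the nodes by their degrees $d_u$ in $G_1$, and let $f_u$ be the rank divided by $n$. Cut the ranking into blocks of $\lceil\vartheta n\rceil$ nodes. Let $Q_{uv}=1$ if $u,v$ lie in equal or adjacent blocks. Then $Q$ is an $h$-pattern.

By the Berry–Esseen theorem, a given degree lies in a given interval of length $c\vartheta\sqrt n$ with probability at most $\vartheta/4$. By Lemma 3.1 and a union bound, a.a.s. every such interval contains fewer than $\vartheta n$ degrees. Thus $Q_{uv}=0$ implies $(f_u-f_v)(d_u-d_v)\ge c\vartheta^2\sqrt n$.

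All these products are nonnegative. With $L_s=L+L^T$, we have $L_s\mathbf 1=0$ and so
$$\sum_{u,v}W_{uv}(f_u-f_v)(d_u-d_v)=f^T(L_sA-AL_s)\mathbf 1\le2\|LA-AL\|_1 .$$
If $\varepsilon$ is small in terms of $\kappa_0$ and $\Lambda$, then (11) shows that $W$ has mass at most $c_0n$ outside $Q$. By (12), $\langle W,Q\rangle\ge c_0n\ge n/h$. Lemma 5.2 contradicts the choice of $h$. ∎

**Time Complexity.** Under Theorem 5.1, the correct mapping is the unique solution of $O(n^2)$ linear constraints. Linear programming finds it in polynomial time, and no rounding is needed.

## 6. De-anonymization with Unilateral Information

**Theorem 6.1.** *Consider the nested model with $\kappa$ bounded by a constant $\kappa_1$. If $\delta\le c(\Lambda,\kappa_1)/\sqrt n$, then UNI-RELAX is a.a.s. exact. If $\delta\sqrt n\to\infty$, then a.a.s. it is not exact, and Corollary 4.1 applies.*

*Proof.* Steps 1, 2 and 4 of the preceding proof never use that $X$ preserves communities. Step 4 works for any fixed bound on $\kappa$. This proves the first assertion. The second is Theorem 4.1 with $\lambda\to\infty$. ∎

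**Corollary 6.1.** *Consider the nested model with all affinities equal and any $\kappa\le n/\log^4n$. The exactness threshold has order $n^{-1/2}$ for UNI-RELAX and order $\sqrt{\kappa\log(2\kappa)/n}$ for BI-RELAX.*

*Proof.* Neither the law of the networks nor the zero set of UNI-RELAX depends on the labels. So Theorem 6.1 applies with one community. For BI-RELAX, use Theorems 4.1 and 5.1. ∎

## 7. Conclusion

For dense nested block models with communities of comparable size, we have found the order of the exactness threshold of the label-constrained one-sided relaxation. We have done the same for the unconstrained relaxation of [1] when $\kappa$ is bounded or the affinities are equal.

We have not determined the constants, the unilateral threshold for general affinities with growing $\kappa$, or the threshold for sparse networks. The construction uses density in an essential way: a single multiplication by $Z$ must spread a small set of nodes over the whole network.

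## Appendix A. Proof of Lemma 4.1

We treat $G_1$. For $G_2$, the variances change by a factor $1+O(\delta)$, and $\delta\log^2n=o(1)$. So the same estimates hold, with one extra term noted below.

For $g\in\mathbb R^{V_a}$, put $Tg=(g,Zg,U_1g,\dots,U_\kappa g)$. If $\|Z\|\le C$, then $\|T\|=O(1)$.

**Lemma A.1.** *Let $\eta=c\kappa^{-3}$ with $c$ small. A.a.s. the following holds for every $a$, every set $S_0$ of at most $\eta n/2$ nodes, and every $e$ in the codomain of $T$. There is $g^1\in\mathbb R^{V_a}$ such that all components of $e-Tg^1$ vanish on $S_0$, and*
$$\|e-Tg^1\|_\infty\le C\kappa^5\|e\|_{\rm av}.$$

*Proof.* Let $I_1,I_2$ be disjoint node sets with $|I_1|\ge cm$, and fix vectors $x\ne0$ and $v$. The coordinates of $Z_{I_1I_2}x-v$ are independent. By the Paley–Zygmund inequality, each exceeds $c\|x\|/\sqrt n$ in absolute value with probability at least $c$. Hence
$$\Pr\{\|Z_{I_1I_2}x-v\|<c\kappa^{-1/2}\|x\|\}\le e^{-cm}.\tag{15}$$

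Fix a set $S$ of at most $\eta n$ nodes and a tuple $y=(y_0,y_1,y_2)$ supported on $S$, where $y_2=(y_{2,b})_b$. On $V_a\setminus S$,
$$T^*y=Z(y_1+x),\qquad x=\sum_bD_bZy_{2,b}.$$
Applying (15) to each $V_b\setminus S$ gives $\|x|_{V\setminus S}\|\ge c\kappa^{-1/2}\|y_2\|$.

Condition on the edges meeting $S$, which determine $x$. Split $V_a\setminus S$ into two nearly equal halves, and let $I_1$ be the one on which $x$ has smaller norm. Condition also on the edges inside $I_1$, and apply (15) with $I_2=V\setminus(S\cup I_1)$. This gives $\|y_2\|\le C\kappa\|T^*y\|$.

A last application of (15), to $Z_{V_a\setminus S,\,S}\,y_1$, gives $\|y_1\|\le C\sqrt\kappa\,(\|T^*y\|+\|y_2\|)$. Also $\|y_0\|\le\|T^*y\|+C\|y_1\|+C\|y_2\|$. Thus, on the event $\|Z\|\le C$ and outside probability $(\kappa+2)e^{-cm}$,
$$\|y\|\le C\kappa^{3/2}\|T^*y\|.\tag{16}$$
Take nets of mesh $c\kappa^{-3/2}$ in the unit spheres of these tuples. Over all sets $S$, they contain at most
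$$(e/\eta)^{\eta n}(C\kappa^{3/2})^{(\kappa+2)\eta n}\le e^{cm/2}$$
points. So a.a.s. (16) holds for all $a,S,y$, with a larger constant.

Now let $y\in\ker T^*$. Let $s(u)$ be the sum of the absolute values of its components at $u$, and put $\mathsf N(y)=n^{-1}\sum_{u\notin S_0}s(u)$. The set $S=S_0\cup\{s>2\mathsf N(y)/\eta\}$ has at most $\eta n$ nodes, and $\|y|_{V\setminus S}\|_{\rm av}\le2\mathsf N(y)/\eta$. Since $T^*(y|_S)=-T^*(y|_{V\setminus S})$, (16) yields $\|y\|_{\rm av}\le C\kappa^5\mathsf N(y)$.

On $\ker T^*$, the functional $y\mapsto\langle e,y\rangle/n$ is therefore dominated by the seminorm $C\kappa^5\|e\|_{\rm av}\mathsf N(y)$. Extend it by the Hahn–Banach theorem. The extension is represented by a tuple $e^1$ that vanishes on $S_0$ and satisfies $\|e^1\|_\infty\le C\kappa^5\|e\|_{\rm av}$. Finally, $e-e^1$ is orthogonal to $\ker T^*$, so it lies in the range of $T$. ∎

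We now prove Lemma 4.1.

**1. Counting nodes.** Hoeffding's inequality gives $\Pr\{\|z(u)\|_\infty>y\}\le2\kappa e^{-cy^2}$. By Markov's inequality, this bounds $|S_0|$ as in (a), and in particular $|S_0|\le\eta n/2$. It also shows that a.a.s. $\phi_t(z(u))=0$ for all $u$ whenever $\|t\|_\infty>\log n$.

Consider the remaining cells. Call $u$ *near* if $z(u)$ is within sup-distance $1$ of the support of $\psi$. The coordinates of $z(u)$ are independent, so de Moivre–Laplace gives
$$\Pr\{u\text{ is near}\}\lesssim\rho,\qquad\tilde\rho_t\lesssim\mathbb E\,\tilde\phi_t(z(u)).$$
In the second bound, the coordinates with $t_b=0$ together contribute a factor of at least $1/2$.

By Markov's inequality, at most $\gamma^{0.01}\rho n$ nodes are near, except with probability $\gamma^{-0.009}$. For an inactive source cell this bound is less than one. This proves (a) and the support bound in (b).

For an active target, let $\Sigma=\sum_ug^0(u)$. Resampling an edge changes only the terms at its near endpoints, each by $O(m^{-1/2})$. The Efron–Stein inequality gives $\operatorname{Var}\Sigma\lesssim n\tilde\rho_t$, while $n\tilde\rho_t\lesssim\mathbb E\Sigma$. Since $n\tilde\rho_t\ge\gamma^{0.74}$, Chebyshev's inequality gives $\Sigma\ge2\gamma^{-0.01}n\tilde\rho_t$ except with probability $\gamma^{-1/2}$. Thus (c) will follow from (b).

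**2. Tails.** Fix $a$, an active $t$, and $\psi$. Let $\mathcal E$ be the event that $\|Z\|\le C$ and at most $\gamma^{0.01}\rho n$ nodes are near.

For a node $v$, let $Z^v$ be $Z$ with row and column $v$ set to zero. Define $g^v$ like $g^0$, using $Z^v$ in place of $Z$, and set $g^v(v)=0$. Both $Z^v$ and $g^v$ are independent of the row $Z_v$. On $\mathcal E$,
$$g^0=g^v+g^0(v)\mathbf 1_{\{v\}}+\Delta,\qquad\|g^v\|_{\rm av}\le\gamma^{0.005}\sqrt\rho,\qquad\|\Delta\|\lesssim\gamma^{0.005}\sqrt\rho .$$
The last bound holds because $\Delta$ is supported on near nodes and has entries $O(m^{-1/2})$. Moreover,
$$\begin{aligned}(Zg^0)(v)&=\langle Z_v,g^v\rangle+(Z\Delta)(v),\\(U_bg^0)(v)&=\langle Z_v,D_bZ^vg^v\rangle+(ZD_bZ\Delta)(v)+\big((ZD_bZ)_{vv}-\theta_{ab}\big)g^0(v).\end{aligned}$$

For $x\in\{0,1\}$ we have $(x-p)^2=p(1-p)+(1-2p)(x-p)$. So if $g^0(v)\ne0$, then
$$|(ZD_bZ)_{vv}-\theta_{ab}|\le\frac{1+C\sqrt m\,|z_b(v)|+C\delta m}{n}\lesssim n^{-1/2}\le\gamma^{0.005}\sqrt\rho .$$
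The term $\delta m$ covers $G_2$, and the last step uses activity.

Consequently, on $\mathcal E$, each of $|Zg^0(v)|$ and $|U_bg^0(v)|$ is
$$\lesssim\gamma^{0.005}\sqrt\rho\,(1+|\xi|).$$
Here $\xi=\sqrt n\langle Z_v,x\rangle$ for a unit vector $x$ independent of $Z_v$, so $\Pr\{|\xi|>y\}\le2e^{-2y^2}$.

**3. Correction.** Define a tuple $e$ whose first component is zero. In its other components, keep the entries of $Tg^0$ whose absolute value exceeds $\frac12\gamma^{0.03}\sqrt\rho\,\omega$, and set the rest to zero.

On $\mathcal E$, a kept entry requires $1+|\xi|\ge\gamma^{0.01}$ or $1/\omega(v)\ge\gamma^{0.01}$. This has probability at most $C\kappa\exp(-c\gamma^{0.02})$. By Cauchy–Schwarz,
$$\mathbb E\big[\|e\|_{\rm av}^2\,1_{\mathcal E}\big]\le\exp(-\gamma^{0.01}).$$
So on $\mathcal E$ we have $\|e\|_{\rm av}\le\exp(-\gamma^{0.01}/4)$, except with probability $\exp(-\gamma^{0.01}/2)$.

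Apply Lemma A.1, and recall that $\omega\ge1/(1+\mu)$ outside $S_0$. Every component of $e-Tg^1$ is bounded by
$$C\kappa^5(1+\mu)\exp(-\gamma^{0.01}/4)\,\omega\le\gamma^{-1}\rho_t\,\omega,$$
since $\gamma^{-1}\rho_t\ge e^{-|t|^2}$ and $\gamma^{0.01}\ge e^{|t|}$. Put $g=g^0-g^1$. Then $Tg=(Tg^0-e)+(e-Tg^1)$, so $g$ satisfies (b).

By (4), the failure probabilities for all $a$ and $t$ sum to at most $e^{-c\mu^2}$. ∎

## Appendix B. Proof of Lemma 5.1

Put $M=\lfloor e^h\rfloor$ and $h'=e^{3h}\le h_*$. For each partition of $V$ into at most $M$ classes, consider the vectors that are constant on classes and satisfy $\|y\|_{\rm av}\le1$. Fix a $1/M$-net $\mathcal N$ of this ball, with $|\mathcal N|\le(3M)^M\le n$.

For a multiset $\{y_u\}_{u\in V}$ from $\mathcal N$, define
$$\Psi_v=\log\Big(1+\frac1n\sum_ue^{(Zy_u)(v)}\Big).$$
This depends only on row $v$ of $Z$, and $\mathbb Ee^{\Psi_v}\le1+e^{1/8}$. There are at most $e^{hn}4^n$ choices of partition and multiset, and fewer than $\log n$ levels. By Lemma 3.1, a.a.s. $\sum_v\Psi_v\le Cnh$ for all of them.

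Given $Y$, partition $V$ according to equal columns, and let $y_u\in\mathcal N$ be nearest to the row $Y_u$. Let $R_v$ be the maximum of $(Zy)(v)$ over the ball. Expanding in an orthonormal basis gives
$$\sum_vR_v^2\le\|Z\|^2nM\le CnM.$$
We have $\langle Y,WZ\rangle=\sum_{u,v}W_{uv}(ZY_u)(v)$. Replacing each $Y_u$ by $y_u$ changes this sum by at most $\sum_vR_v/M\le Cn$.

Let $Q^0_{uv}=1$ if $(Zy_u)(v)>\Psi_v+18\log h'$, and $Q^0_{uv}=0$ otherwise. By the definition of $\Psi_v$, each column has at most $n(h')^{-18}$ ones. Pairs with $Q^0_{uv}=0$ contribute at most $Cnh$ to the sum. Since $h\ge H$,
$$\sum_{u,v}W_{uv}Q^0_{uv}R_v\ge nh^{3/2}-Cnh\ge n.$$
Cauchy–Schwarz now gives $\langle W,Q^0\rangle\ge cn/M$.

At most $4n(h')^{-2}$ rows have more than $n(h')^{-16}/4$ ones. Set these rows to zero. The remaining mass is at least $cne^{-h}-4ne^{-6h}\ge n/h'$.

Let $Q$ be the entrywise maximum of the resulting matrix, its transpose, and an equivalence relation with $\lceil4(h')^{16}\rceil$ nearly equal classes. Then $Q$ is symmetric, has unit diagonal, and has at most $n(h')^{-16}$ ones in each row.

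Row $u$ of $Q^0$ is determined by $y_u$. Each column is determined by the intersection of $\mathcal N$ with a halfspace in dimension at most $M$. By the Sauer–Shelah lemma, there are at most $(|\mathcal N|+1)^{M+1}$ such intersections. So $Q$ has at most $\exp(CM^2\log M)\le e^{h'}$ distinct rows, and it is an $h'$-pattern. ∎

## Appendix C. Proof of Lemma 5.2

Put $x=h^{-6}$. The number of $h$-patterns is at most $e^{hn}2^{e^{2h}}\le e^{(h+1)n}$.

**1. Three uniform estimates.** For a pattern $Q$, call $u$ *good* if
$$\Big|\sum_{w\le j}Z_{uw}Q_{wv}\Big|\le x/2\qquad\text{for all }j,v.$$
Let $U$ be the set of good nodes. By the maximal Hoeffding inequality, $\Pr\{u\notin U\}\le2e^he^{-h^4/2}\le e^{-h^4/4}$. Apply Lemma 3.1 to $\xi_u=(h^4/4)1\{u\notin U\}$. A.a.s., for all patterns,
$$|V\setminus U|\le Cn/h^3.\tag{17}$$

For a map $\pi:V\to V$, put
$$q_u(\pi)=\sum_{w\ne w'}Z_{uw}Z_{uw'}Q_{w,\pi(w')}.$$
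Split this sum into the parts $w<w'$ and $w>w'$. In each part, the coefficient of $Z_{uw'}$ is a prefix or suffix sum, and it lies in $[-x,x]$ if $u$ is good. Clipping the coefficients to $[-x,x]$ gives two martingales, one in each order of the nodes. Hoeffding's lemma and Cauchy–Schwarz yield
$$\mathbb E\exp\big(|q_u(\pi)|\,1\{u\in U\}/x\big)\le2e^{1/2}.$$
Given $Q$, there are at most $e^{hn}$ matrices $(Q_{w,\pi(w')})$. By Lemma 3.1, a.a.s., for all $Q$ and $\pi$,
$$\sum_{u\in U}|q_u(\pi)|\le Cnxh.\tag{18}$$

Let $Y$ be $ZQ/x$ with the rows outside $U$ set to zero. Its entries lie in $[-1,1]$, it has at most $e^h$ distinct columns, and $Y_u$ depends only on $Z_u$.

For a partial permutation $\pi$ without fixed points, put $\xi_u=\sum_{w\ne u}Y_{uw}Z_{\pi(u)w}$ on its domain, and $\xi_u=0$ elsewhere. Conditioning on $Z_u$ gives $\mathbb Ee^{\xi_u}\le e^{1/8}$, and each edge affects at most four of the $\xi_u$. By Lemma 3.1, a.a.s. $\sum_u\xi_u\le Cn\log n$ for all $Q$ and $\pi$. The omitted terms with $w=u$ total at most $\sqrt n$.

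Every doubly substochastic matrix with zero diagonal is a convex combination of such partial permutations. Hence
$$\langle Y,WZ\rangle\le Cn\log n.\tag{19}$$

**2. Propagation.** Suppose that $\langle W,Q\rangle\ge n/h$ and $\|LZ-ZL\|_1\le nh^4$. Put
$$\tau_u=\sum_wZ_{uw}^2\in[c,1],\qquad s_w=\sum_vW_{wv}Q_{wv}.$$
Let $\pi$ be a random map in which $\pi(w)$ is drawn from row $w$ of the stochastic matrix $I-L$. Using $Q_{ww}=1$, direct expansion gives
$$\begin{aligned}x\langle Y,LZ\rangle&=\sum_{u\in U}\ell_u\big(\tau_u+q_u(\mathrm{id})\big)-x\langle Y,WZ\rangle,\\x\langle Y,ZL\rangle&=\sum_{u\in U}\Big[\sum_wZ_{uw}^2(\ell_w-s_w)+q_u(\mathrm{id})-\mathbb E_\pi q_u(\pi)\Big].\end{aligned}$$

Subtract the two identities and bound the $q$-terms by (18). Extend the remaining sums to all of $V$, at a cost controlled by (17). By the symmetry of $Z$, the two copies of $\sum_u\ell_u\tau_u$ cancel. Since $|Y|\le1$, we obtain
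$$x\langle Y,WZ\rangle\ge\sum_w\tau_ws_w-\frac{Cn}{h^3}-Cnxh-xnh^4\ge\frac{cn}{h}.$$
Thus $\langle Y,WZ\rangle\ge nh^4$, because $h\ge H$.

If $h<h_*$, Lemma 5.1 shows that $W$ is captured at the next level $e^{3h}$. The assumed bound on $\|LZ-ZL\|_1$ also holds at that level, so we may repeat the argument until we reach $h_*$. There it gives $\langle Y,WZ\rangle\ge n\log^2n$, contradicting (19). ∎
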